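# A SHORT PROOF OF CONSISTENCY FOR THE EMPIRICAL LEAST DISAGREE METRIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *least disagree metric* (LDM) scores a sample by how little a classifier must change for its prediction on that sample to flip. The consistency theorem for its empirical version was originally proved through a uniform law of large numbers, a multi-class Rademacher bound and an almost-sure limiting argument. This paper proves the theorem in two short steps. Underestimation is excluded by computing one expectation, and overestimation by examining one hypothesis. The only probabilistic inequalities needed are Markov's and Chebyshev's. The same calculation also gives the later finite-sample form of the theorem, with better constants.

## 1 INTRODUCTION

Uncertainty-based active learning needs a score by which to rank unlabeled samples. Anonymous (n.d.), called the *source paper* below, proposes the LDM for this purpose and estimates it from $N$ hypotheses and $S$ random instances. Its main theorem says that the estimate is accurate when the hypotheses approach a nearly optimal one and $S$ grows faster than $\log N$.

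The original proof shows that all $N$ empirical disagreements are accurate at once, in both directions. A minimum needs less. It is large enough if no hypothesis falls far below one common threshold, the true LDM. It is small enough if a single hypothesis does well. The contributions of this paper are:

1. A self-contained proof of the full theorem along these lines (Appendix A). It uses no auxiliary lemma and quotes no uniform law or exponential tail bound.
2. A finite-sample bound from the same calculation, which contains that of Cho et al. (2024).
3. Examples that fix the meaning of the statement and show that the one exponential estimate in the proof is, up to its rate, implied by the theorem itself (Appendix B).

The ingredients are classical and are credited in Section 3.

## 2 LEAST DISAGREE METRIC (LDM)

This section recalls the setting of the source paper and states the results.

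### 2.1 DEFINITION OF LDM

Let $\mathcal H$ be a set of classifiers from $\mathcal X$ to a set of $C\ge2$ labels, and let $\mathcal D_{\mathcal X}$ be a distribution on $\mathcal X$. Put

$$\rho(h,g):=\mathbb P_{X\sim\mathcal D_{\mathcal X}}[h(X)\ne g(X)].$$

This satisfies the triangle inequality, because wherever two classifiers differ, at least one of them differs from any third. Fix $\hat h\in\mathcal H$ and $\boldsymbol x_0\in\mathcal X$, and let $\mathcal H^{\hat h,\boldsymbol x_0}:=\{h\in\mathcal H: h(\boldsymbol x_0)\ne\hat h(\boldsymbol x_0)\}$. This set is taken to be nonempty, since otherwise condition (3) below cannot hold.

**Definition 1.** The **LDM** of $\boldsymbol x_0$ with respect to $\hat h$ is

$$L=L(\hat h,\boldsymbol x_0):=\inf_{h\in\mathcal H^{\hat h,\boldsymbol x_0}}\rho(h,\hat h).\tag{1}$$

### 2.2 EMPIRICAL LDM

Let $\mathcal H_N\subseteq\mathcal H$ be a possibly random set of $N$ hypotheses, and put $\mathcal H_N^{\hat h,\boldsymbol x_0}:=\mathcal H_N\cap\mathcal H^{\hat h,\boldsymbol x_0}$. Draw $X_1,\dots,X_S$ i.i.d. from $\mathcal D_{\mathcal X}$, independently of $\mathcal H_N$. The *empirical LDM* is

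$$L_{N,S}:=\min_{h\in\mathcal H_N^{\hat h,\boldsymbol x_0}}\rho_S(h,\hat h),\qquad \rho_S(h,\hat h):=\frac1S\sum_{i=1}^S\mathbb I[h(X_i)\ne\hat h(X_i)],\tag{2}$$

with $\min\emptyset=+\infty$. The source paper uses the independence implicitly, when it applies a uniform law to $\mathcal H_N$ as a fixed class. The theorem is false without it (Appendix B.2). As there, all random quantities are understood to be measurable.

**Assumption 1.** $(\mathcal H,d_{\mathcal H})$ is a complete separable metric space.

**Assumption 2.** There is $B>0$ with $\rho(h,g)\le B\,d_{\mathcal H}(h,g)$ for all $h,g\in\mathcal H$.

**Theorem 1** (Theorem 1 of the source paper). *Under Assumptions 1 and 2, let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ and $\varepsilon>0$ satisfy*

$$Z_N:=\inf_{\substack{h^*\in\mathcal H^{\hat h,\boldsymbol x_0}\\ \rho(h^*,\hat h)-L<\varepsilon}}\ \min_{h\in\mathcal H_N^{\hat h,\boldsymbol x_0}}d_{\mathcal H}(h^*,h)\ \xrightarrow{\ \mathbb P\ }\ 0.\tag{3}$$

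*If $\min(S,N)\to\infty$ and $S/\log(CN)\to\infty$, then $|L_{N,S}-L|\le\varepsilon$ in probability. That is,*

$$\mathbb P\big[\,|L_{N,S}-L|>\varepsilon+\eta\,\big]\to0\qquad\text{for every }\eta>0.$$

The last display is the sense in which the source paper proves the theorem: it bounds the error by one term that vanishes in probability and another whose limit is at most $\varepsilon$. The statement with $\eta=0$ is false (Appendix B.1).

The proof is in Appendix A. Both corollaries of the source paper follow at once.

**Corollary 2.** *If (3) holds for every $\varepsilon>0$, then $L_{N,S}\xrightarrow{\mathbb P}L$ in the same limit.*

**Corollary 3.** *If Corollary 2 applies at $\boldsymbol x_i$ and $\boldsymbol x_j$, and $L(\hat h,\boldsymbol x_i)<L(\hat h,\boldsymbol x_j)$, then $\mathbb P[L_{N,S}(\hat h,\boldsymbol x_i)<L_{N,S}(\hat h,\boldsymbol x_j)]\to1$.*

For the first, take $\varepsilon$ and $\eta$ arbitrarily small. For the second, both errors are below half the gap with probability tending to one.

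### 2.3 A FINITE-SAMPLE BOUND

**Proposition 4.** *Under Assumption 2, for all $N,S\ge1$, $\varepsilon,\delta>0$ and $\alpha\ge0$,*

$$\mathbb P\big[\,|L_{N,S}-L|>\varepsilon+\alpha+\delta\,\big]\le(N+1)e^{-S\delta^2/2}+\mathbb P[BZ_N>\alpha].$$

*This also holds if $Z_N$ is defined with "$\le\varepsilon$" in place of "$<\varepsilon$".*

Cho et al. (2024, Theorem 1) use the "$\le\varepsilon$" definition and assume $\mathbb P[BZ_N>\alpha]\le\beta$ and $S>8\delta^{-2}\log(CN)$. They obtain error $\varepsilon+\alpha+2\delta$ with failure probability at most $(CN)^{-1}+\beta$. Since $N+1\le CN$, Proposition 4 gives error $\varepsilon+\alpha+\delta$ with failure probability at most $(CN)^{-3}+\beta$ under the same assumptions.

## 3 RELATED WORK

*Rademacher-based* analysis is the route of the source paper. It splits the error at the population minimum over $\mathcal H_N^{\hat h,\boldsymbol x_0}$. The sampling error is treated with a uniform law (Wainwright, 2019), a reduction from multi-class to binary functions, Massart's lemma (Massart, 2000), a lemma comparing infima, and the Ky Fan metric. The approximation error is treated by passing to an almost-sure limit along the nested sets. Appendix A needs none of these steps. The later version of Cho et al. (2024) makes the statement quantitative, and only that statement is used here.

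*Finite-class* analysis is the shortest standard alternative. It proves two-sided uniform convergence from the inequality of Hoeffding (1963) and a union bound, and then compares the two minima (Shalev-Shwartz & Ben-David, 2014, Chapter 4). Kleywegt et al. (2002) give a related analysis for stochastic optimization. This route could also be applied to the LDM, and the saving over it is smaller. The present proof dispenses with Hoeffding's inequality and the lemma behind it, with the upper deviations of all hypotheses but one, and with the comparison of minima.

*One-sided* analysis is the origin of the ideas used here. Bounding an empirical minimum uniformly from below, and at one near-minimizer from above, is part of the Vapnik–Chervonenkis theory of consistency (Vapnik, 1998, Chapter 3). Applying Markov's inequality to an exponential is the method of Bernstein and of Chernoff (1952). The use of $e^{-u}\le1-u+u^2/2$ for lower tails follows Maurer (2003).

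## 4 CONCLUSION

Consistency of the empirical LDM consists of two separate facts. The growth condition on $S$ prevents underestimation, with no assumption on the geometry of $\mathcal H$. The Lipschitz assumption and condition (3) prevent overestimation, with no relation between $S$ and $N$. Nestedness, completeness, separability and the number of classes enter neither estimate.

## REFERENCES

Anonymous. Least Disagree Metric-based Active Learning. Manuscript under double-blind review, n.d.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Seong Jin Cho, Gwangsu Kim, Junghyun Lee, Jinwoo Shin, and Chang D. Yoo. Querying Easily Flip-flopped Samples for Deep Active Learning. In *International Conference on Learning Representations*, 2024. arXiv:2401.09787.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

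Anton J. Kleywegt, Alexander Shapiro, and Tito Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12(2):479–502, 2002.

Pascal Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des sciences de Toulouse*, 9(2):245–303, 2000.

Andreas Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Vladimir N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

Martin J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A PROOF OF THEOREM 1

Write $A=\mathcal H_N^{\hat h,\boldsymbol x_0}$, $r(h)=\rho(h,\hat h)$ and $r_S(h)=\rho_S(h,\hat h)$, and let $\delta=\eta/2$. Condition on $\mathcal H_N$, so that $A$ and $Z_N$ are fixed while the $X_i$ remain i.i.d.

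**$L_{N,S}$ is not too small.** For $h\in A$, the count $Sr_S(h)$ is a sum of $S$ independent copies of an indicator $I$ with $\mathbb EI\ge L$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\mathbb Ee^{-\delta I}\le1-\delta L+\delta^2/2\le e^{-\delta L+\delta^2/2}.\tag{4}$$

If $L_{N,S}\le L-\delta$, then some term of the sum below is at least $1$. Hence

$$\mathbb P[L_{N,S}\le L-\delta]\le\mathbb E\sum_{h\in A}e^{\delta S(L-\delta-r_S(h))}\le Ne^{\delta S(L-\delta)}e^{S(-\delta L+\delta^2/2)}=Ne^{-S\delta^2/2}.\tag{5}$$

**$L_{N,S}$ is not too large.** Suppose $BZ_N\le\delta$, so that $A\neq\emptyset$, and let $g$ minimize $r$ over $A$. For every pair $h^*,h$ in (3), the triangle inequality and Assumption 2 give $r(g)\le r(h)\le L+\varepsilon+Bd_{\mathcal H}(h^*,h)$. Taking the infimum over these pairs,

$$r(g)\le L+\varepsilon+BZ_N.\tag{6}$$

Since $L_{N,S}\le r_S(g)$, Chebyshev's inequality gives

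$$\mathbb P[L_{N,S}>L+\varepsilon+2\delta]\le\mathbb P[r_S(g)-r(g)>\delta]\le\frac1{4S\delta^2}.$$

Averaging both bounds over $\mathcal H_N$,

$$\mathbb P\big[\,|L_{N,S}-L|>\varepsilon+\eta\,\big]\le Ne^{-S\delta^2/2}+\frac1{4S\delta^2}+\mathbb P[BZ_N>\delta].$$

The right side tends to $0$, because $\log N=o(S)$, $S\to\infty$, and (3) holds. ∎

## B THEORETICAL VERIFICATIONS OF THE REMAINING CLAIMS

Nothing in this appendix is needed for Theorem 1.

### B.1 THE MEANING OF "IN PROBABILITY"

Let $X$ be uniform on $[0,1]$, and let $\mathcal H=\{h_t:t\in[0,1]\}$ with $h_t(x)=\mathbb I[x<t]$ and $d_{\mathcal H}(h_s,h_t)=|s-t|=\rho(h_s,h_t)$. Take $\hat h=h_0$ and $\boldsymbol x_0=0$, so that $L=0$.

With $\varepsilon=1/2$ and $\mathcal H_N=\{h_{1/2+1/(2j)}:1\le j\le N\}$, we have $Z_N=1/(2N)$, so every hypothesis of Theorem 1 holds. However, $L_{N,S}\ge r_S(h_{1/2})$, and for odd $S$ the right side exceeds $1/2$ with probability exactly $1/2$. Thus $\mathbb P[|L_{N,S}-L|>\varepsilon]$ need not tend to $0$.

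### B.2 THE EXPONENTIAL ESTIMATE AND INDEPENDENCE

Let $X\in\{0,1\}^{\mathbb N}$ have i.i.d. Bernoulli($p$) coordinates, where $0<p<1$. Let $\mathcal H$ consist of $\hat h\equiv0$ and the coordinate maps $h_1,h_2,\dots$, with the discrete metric and $B=1$. At $\boldsymbol x_0=(1,1,\dots)$ we have $L=p$. Also $Z_N=0$ for every $\varepsilon>0$, provided $\mathcal H_N$ contains a coordinate map.

*Theorem 1 implies exponential decay of binomial lower tails.* Take $\mathcal H_N=\{h_1,\dots,h_N\}$, fix $0\le a<p$, and let $q_S=\mathbb P[\mathrm{Bin}(S,p)\le aS]$. Suppose that $\log(1/q_S)=o(S)$ along some subsequence. Then $N=\lceil S/q_S\rceil$ meets the growth condition along it, yet

$$\mathbb P[L_{N,S}\le a]=1-(1-q_S)^N\ge1-e^{-S}.$$

This contradicts Theorem 1 with $\varepsilon<p-a$. So any proof of the theorem also establishes $q_S\le e^{-cS}$ for some $c>0$ and all large $S$. In Appendix A, that work is done in full by (4) and (5).

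*Independence cannot be dropped.* Instead, form $\mathcal H_N$ by adding to $\mathcal H_{N-1}$ the first unused coordinate map that vanishes on $X_1,\dots,X_N$. Such a map exists almost surely. Then $Z_N=0$ and $L_{N,N}=0$, so the conclusion fails for $\varepsilon<p$.

### B.3 THE FINITE-SAMPLE BOUND

*Proof of Proposition 4.* Condition on $\mathcal H_N$, suppose $BZ_N\le\alpha$, and choose $g$ as in Appendix A. Inequality (6) used only $r(h^*)\le L+\varepsilon$, so it holds for either definition of $Z_N$. Repeat (4) and (5) for the single hypothesis $g$, with the agreement indicators $\mathbb I[g(X_i)=\hat h(X_i)]$ in place of $I$ and their mean $1-r(g)$ in place of $L$. Together with (6), this gives

$$\mathbb P[L_{N,S}>L+\varepsilon+\alpha+\delta]\le\mathbb P[1-r_S(g)\le1-r(g)-\delta]\le e^{-S\delta^2/2}.$$

Adding (5) and averaging over $\mathcal H_N$ completes the proof. ∎
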